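# Nearly Optimal Nonnegative Consensus Weights for All Slow Modes at Once and for Every Thinly Attached Branch

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jafarizadeh and Jamalipour gave fastest consensus weights for five types of branches without using the rest of the network. This paper shows that, asymptotically, no special structure is needed. All edge weights are symmetric and nonnegative, and they are compared with the best weights of the same kind. First, every connected network on $n$ nodes has a single weighting that is optimal for every relaxation time, and for the total squared error from every unit initial deviation, up to a factor $1+\varepsilon$ and an additive term $O(n/\varepsilon^3)$. Second, let $H$ be any set of nodes, with $M\ell^2$ other nodes within $\ell\ge 8$ hops. The weights of the edges meeting $H$ can be fixed from this neighborhood alone. In every network containing it, they extend to weights whose spectral gap is within a factor $O(1+M)$ of optimal. The factor can be taken to be $1+o(1)$ as $M\to0$, whatever the size and shape of $H$, and spider branches force a factor $1+\Omega(M)$. These are existence results. They rest on a dimension-free theorem that straightens a graph embedding while barely increasing its energy.**

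## I. INTRODUCTION

Averaging by repeated exchanges between neighbors is a basic operation in sensor networks. Its speed depends on the weights of the links. The fastest weights solve a semidefinite program [2], [3], whose input is the topology of the entire network.

Jafarizadeh and Jamalipour [1] asked which weights can be found from a known part of the network. They gave formulas for path, lollipop, semi-complete, ladder and palm branches. Each of these is attached at one place and reduces to a path by symmetry. They left more general topologies for future work.

The difficulty is that the unknown part decides which currents cross the known part, and different currents compete for the limited weight at each node. Here we show that this competition has a bounded cost. In every graph, one weighting serves all currents almost optimally, up to an additive error that does not depend on the topology (Theorem 1).

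From the same argument we obtain network-independent weights on an arbitrary set of nodes (Theorem 2). They are asymptotically optimal whenever the known surroundings, to depth $\ell$, contain $o(\ell^2)$ nodes. This quadratic threshold is sharp in the worst case. No symmetry is needed, and there may be many attachments.

We allow negative self-weights but, unlike [1] and [2], no negative edge weights. The formulas of [1] are nonnegative. We prove existence and do not give an efficient algorithm.

Section II reviews earlier work and Section III fixes notation. Section IV states the results and Section V gives examples. Section VI proves the upper bounds, Section VII proves the lower bound for branches, and Section VIII concludes.

## II. RELATED WORKS

Xiao and Boyd [2] formulated the fastest consensus problem, and Boyd, Diaconis and Xiao [3] treated its Markov chain version. The path was solved in [4]. Fill and Kahn [5] showed that the uniform chain on a path is also optimal in the sense of majorization. The list of branches in [1] was extended to symmetric trees in [6] and to further subgraphs attached at one node in [7]. El Chamie, Neglia and Avrachenkov [8] select weights by distributed minimization of a Schatten norm.

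Other objectives have been optimized one at a time, including effective resistance [9] and higher eigenvalues [12]. The dual of the fastest mixing problem is a problem about graph embeddings [10]. Olesker-Taylor and Zanetti [11] and Kwok, Lau and Tung [12] reduce such embeddings to one dimension at a logarithmic cost. For slow networks, Theorem 1 reduces this cost to $1+o(1)$.

Several tools come from analysis. The planar case of Lemma 3 is a form of the interaction estimates of Glimm [13] and Bony [14] and of Serre's compensated integrability [15]. Collapsing a small set by perturbing a Lipschitz map is an idea from geometric measure theory; see Bate [16]. The overlap estimate (8) is a version of Bojarski's lemma [17]. The splitting in Section VI-E is the usual IMS localization with a logarithmic cutoff.

## III. PRELIMINARIES

The letter $C$ denotes absolute constants, and $|\cdot|$ is the Euclidean norm or the size of a set.

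### A. Distributed Consensus Averaging

Let $G=(V,E)$ have $n$ nodes and edge weights $w\ge0$. The Laplacian $L_w$ has eigenvalues $0=\lambda_1(w)\le\dots\le\lambda_n(w)$. One step of averaging multiplies the node values by $W=I-L_w$. The spectral gap, which is one minus the second largest eigenvalue modulus of $W$, is
$$\operatorname{gap}(w)=\min\{\lambda_2(w),\,2-\lambda_n(w)\}.$$

Fix one of the two classes
$$K_1=\Big\{w\ge0:\ \sum_v w_{uv}\le1\text{ for all }u\Big\},\qquad K_2=\{w\ge0:\ L_w\preceq2I\}.$$
Call it $K$, and call its members *admissible*. The class $K_1$ gives the symmetric Markov chains. The larger class $K_2$ gives all stable iterations with nonnegative edge weights. All results hold for both choices.

The set $K$ is compact and convex. Admissible weights are at most $1$, and their sum at a node is at most $2$. Restriction to a subgraph and extension by zero preserve admissibility.

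Let $b\perp\mathbf 1$ be the initial deviation from the average, with coordinates $\hat b_j$ in an orthonormal eigenbasis of $L_w$. Its resistance and total squared error are
$$R_w(b)=\sum_j\frac{\hat b_j^2}{\lambda_j},\qquad T_w(b)=\sum_{t\ge0}|W^tb|^2=\frac12R_w(b)+\frac12\sum_j\frac{\hat b_j^2}{2-\lambda_j}. \tag{1}$$
Terms with $\hat b_j=0$ are omitted, and the value $\infty$ is allowed.

### B. Energy and Gluing

For $x:V\to\mathbb R^m$, let $x(i):V\to\mathbb R$ be its $i$th coordinate. Put
$$\mathcal E_w(x)=\sum_{uv\in E}w_{uv}|x_u-x_v|^2,\qquad h(x)=\max_{w\in K}\mathcal E_w(x),\qquad \operatorname{Var}(x)=\min_c\sum_u|x_u-c|^2 .$$
Then $R_w(b)=\sup_f\,(2\langle b,f\rangle-\mathcal E_w(f))$ over scalar functions $f$. We also write $\gamma(G)=\max_{w\in K}\lambda_2(w)$, which bounds every admissible gap from above.

**Lemma 1.** *Let $w^i\in K$, and let $\alpha_i:V\to[0,1]$ satisfy $\sum_i\alpha_i(u)^2\le1$ for all $u$. Then the weights*
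$$\bar w_{uv}=\sum_i\min\{\alpha_i(u),\alpha_i(v)\}^2\,w^i_{uv}$$
*are admissible.*

*Proof.* For $K_1$, sum over $v$. For $K_2$, let $w^{i,t}$ be the restriction of $w^i$ to the edges inside $S_{i,t}=\{\alpha_i^2>t\}$. Then $\bar w=\sum_i\int_0^1w^{i,t}\,dt$, and $\mathcal E_{w^{i,t}}(f)\le2\sum_{u\in S_{i,t}}f_u^2$. Integrating and summing gives $\mathcal E_{\bar w}(f)\le2|f|^2$. ∎

### C. Duality

**Lemma 2.** *Let $\mathcal F\subset\mathbb R^V\times\mathbb R$ be closed under $(f,s)\mapsto(tf,t^2s)$. Suppose that $\sum_is_i\le h(f_1,\dots,f_m)$ for every finite list of pairs $(f_i,s_i)\in\mathcal F$. Then some $w\in K$ satisfies $\mathcal E_w(f)\ge s$ for all $(f,s)\in\mathcal F$.*

*Proof.* By compactness it suffices to treat a finite list. The minimax theorem gives
$$\max_w\min_i\big(\mathcal E_w(f_i)-s_i\big)=\min_\pi\max_w\sum_i\pi_i\big(\mathcal E_w(f_i)-s_i\big),$$
where $\pi$ ranges over probability vectors. The right side is nonnegative, by the hypothesis applied to the pairs $(\sqrt{\pi_i}f_i,\pi_is_i)$. ∎

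## IV. NEARLY OPTIMAL WEIGHTS

This section states the results. Proofs are in Sections VI and VII.

### A. An Arbitrary Network

**Theorem 1.** *Let $G$ be connected with $n\ge2$ nodes, let $p$ be a positive probability vector on $V$, and let $0<\varepsilon\le1$. There is one $w\in K$ such that, for all $w'\in K$ and all $b\perp\mathbf 1$,*
$$R_w(b)\le(1+\varepsilon)R_{w'}(b)+\frac C{\varepsilon^3}\sum_u\frac{b_u^2}{p_u}, \tag{2}$$
*and the same holds with $T$ in place of $R$. For uniform $p$, this $w$ also satisfies*
$$\frac1{\lambda_j(w)}\le\frac{1+\varepsilon}{\lambda_j(w')}+\frac{Cn}{\varepsilon^3}\qquad(2\le j\le n,\ w'\in K). \tag{3}$$
*Finally, let $\gamma_1$ be the minimum of $h(f)/\operatorname{Var}(f)$ over nonconstant scalar $f$. Then*
$$\frac1{\gamma_1}\le\frac1{\gamma(G)}\le\frac{1+\varepsilon}{\gamma_1}+\frac{Cn}{\varepsilon^3}. \tag{4}$$

The competitor $w'$ may be chosen separately for each $b$ and each $j$. Thus all *slow modes*, meaning those whose best relaxation time $1/\lambda_j$ is much larger than $n$, can be asymptotically optimized together. By (4), when $\gamma(G)=o(1/n)$, a single test vector certifies the optimum up to a factor $1+o(1)$.

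### B. An Arbitrary Branch

A *branch of depth $\ell$* is a graph $B$ with a nonempty set $H$ of nodes, its *body*, such that every node is within $\ell$ hops of $H$. The other nodes form the *collar*. If the collar has $Q$ nodes, the *thickness* of the branch is
$$M=Q/\ell^2 .$$

A connected network $G$ *contains* the branch if $B$ is the subgraph of $G$ induced by the nodes within $\ell$ hops of $H$. So the unknown part may attach in any way to the nodes at distance $\ell$.

*Branch weights* are weights on the edges that meet $H$. They have *loss at most $\Lambda$* in $G$ if they extend to admissible weights $w$ on $G$ with
$$\operatorname{gap}(w)\ge\Lambda^{-1}\max_{w'\in K}\operatorname{gap}(w').$$
The extension may depend on $G$. The branch weights may not.

**Theorem 2.** *Consider any branch of depth $\ell\ge8$ and thickness $M$.*

*(a) It has branch weights with loss at most $C(1+M)$ in every network containing it.*

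*(b) If $0<M\le1/2$, it has branch weights with loss at most $1+C/\log(1/M)$ in every network containing it.*

*(c) If $M\le1/2$, it has branch weights with loss at most $1+CM^{1/6}$ in every network that contains it and has at least half of its nodes outside $B$.*

*(d) Conversely, let $B$ be the spider with $k\ge40$ legs of length $\ell$, with its center as body, so that $M=k/\ell$. Any branch weights have loss greater than $1+M/12$ in some network of the kind in (c).*

### C. Straightening an Embedding

Both upper-bound theorems follow from one geometric statement. In $h(x)$, all coordinates must share one weighting. In $\sum_ih(x(i))$, each coordinate chooses its own, and the sum can be far larger. A bounded displacement removes almost all of this advantage.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For every graph, every $x:V\to\mathbb R^m$, every probability vector $p$ on $V$ and every $0<\varepsilon\le1$, there is $x':V\to\mathbb R^m$ with*
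$$\sum_ih(x'(i))\le(1+\varepsilon)h(x),\qquad \sum_up_u|x'_u-x_u|^2\le C_0\varepsilon^{-2}h(x).$$
*Moreover, $x'_u=x'_v$ whenever $x_u=x_v$.*

## V. EXAMPLES

### A. Bodies Attached by Paths or Corridors

Join any graph to an unknown network by a path with $\ell$ nodes. Then $M=1/\ell$, so the loss tends to $1$ uniformly over all bodies. The clique of a lollipop and the star of a palm can therefore be replaced by any graph, with asymptotic optimality in place of exact formulas.

More generally, if each distance layer of the collar has at most $k$ nodes, then $M\le k/\ell$. A cluster reached through corridors of total width $o(\ell)$ has asymptotically optimal weights that do not depend on what lies beyond them.

### B. Networks with Many Slow Modes

Admissible weights are at most $1$, so $\lambda_j(w')$ is at most the $j$th eigenvalue of the unweighted Laplacian. Hence (3) gives asymptotic optimality whenever that eigenvalue is $o(1/n)$. On a grid strip of bounded width, this covers all $j=o(\sqrt n)$.

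### C. Star Network

For any admissible $w$ on a star with $n\ge3$ nodes, two leaves $u,v$ have edge weights with sum at most $4/(n-1)$. For $b=e_u-e_v$ this gives $R_w(b)\ge n-1$. Weight $1/2$ on these two edges gives $R_{w'}(b)=4$. So for uniform $p$ the additive term in (2) must have order $n$, even if $1+\varepsilon$ is replaced by any constant.

## VI. PROOF OF THE RESULTS

To prove Theorem 3, we cover the embedding by balls and put auxiliary springs inside them. At equilibrium the springs in most balls are almost parallel, so these balls are almost flat. We then project each ball onto a line and join the projections.

### A. Forces in a Network of Springs

Write $|J\wedge J'|$ for the area of the parallelogram spanned by $J$ and $J'$.

**Lemma 3.** *Let $X$ be finite, let $a_{uv}=a_{vu}\ge0$, and let $z:X\to\mathbb R^m$. Put $J_{uv}=a_{uv}(z_v-z_u)$, $b_u=\sum_vJ_{uv}$ and $F=\sum_u|b_u|$. Then*
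$$\sum_u\sum_{v,v'}|J_{uv}\wedge J_{uv'}|\le6F^2 . \tag{5}$$

*Proof.* First let $m=2$. Draw each segment $z_uz_v$ with tension $|J_{uv}|$. From each $z_u$ draw a ray in direction $-b_u$ with tension $|b_u|$. Discard pieces of zero tension. The forces now balance at every node.

Rotate the plane so that no piece is vertical. The tension vector of a piece $e$, directed to the right, is $J_e=m_e(1,\sigma_e)$ with $m_e>0$. At every point of the plane, these vectors have the same sum over the pieces arriving from the left as over those leaving to the right.

Let $y_e(\tau)$ be the height of $e$ at abscissa $\tau$. Over the pieces present at $\tau$, define
$$\Phi(\tau)=\sum_{y_e(\tau)<y_{e'}(\tau)}\det(J_e,J_{e'})=\sum_{y_e(\tau)<y_{e'}(\tau)}m_em_{e'}(\sigma_{e'}-\sigma_e).$$
This function changes at only finitely many abscissas. At such an abscissa, group the pieces by their height there. Pairs from different groups contribute the same total just before and just after, by force balance and bilinearity. A pair within a group contributes $-|J_e\wedge J_{e'}|$ just before if both pieces arrive, and $+|J_e\wedge J_{e'}|$ just after if both leave.

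Let $I_u$ and $O_u$ be the sums of $|J_e\wedge J_{e'}|$ over the unordered pairs of pieces of $u$ that arrive and leave, respectively. Only rays are present for large $|\tau|$. Therefore
$$\sum_u(I_u+O_u)\le\Phi(+\infty)-\Phi(-\infty)\le F^2/2 .$$

The arriving and leaving pieces of $u$ have the same total $\sum m_e$ and the same weighted mean slope $\bar\sigma$. Use $|\sigma_e-\sigma_{e'}|\le|\sigma_e-\bar\sigma|+|\sigma_{e'}-\bar\sigma|$, and expand $\bar\sigma$ as a mean on each side. This bounds the sum over pairs with one piece on each side by $2(I_u+O_u)$. So the left side of (5) is at most $6\sum_u(I_u+O_u)\le3F^2$.

For general $m$, apply this bound to $\Gamma z$, where $\Gamma$ is a $2\times m$ standard Gaussian matrix. A $2\times2$ standard Gaussian determinant has mean absolute value $1$, so $\mathbb E|\Gamma J\wedge\Gamma J'|=|J\wedge J'|$. Also $\mathbb E(\sum_u|\Gamma b_u|)^2\le2F^2$ by Minkowski's inequality. This gives (5). ∎

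### B. Flattening a Family of Balls

**Lemma 4.** *Let $h(x)=1$ and let $p$ be a positive probability vector. Let $B_j$ be closed balls with distinct centers $c_j\in x(V)$, and let $A$ be the sum of their squared radii. For every $t>0$ there are a map $z:V\to\mathbb R^m$, with $z_u$ depending only on $x_u$, and orthogonal projections $P_j$ onto affine lines, such that*
$$h(z)\le1,\qquad\sum_up_u|z_u-x_u|^2\le tA,\qquad\sum_j\omega_j^2\le12A/t, \tag{6}$$
*where $\omega_j=\max\{|P_jz_u-z_u|:x_u\in B_j\}$.*

*Proof.* Regard $z$ as a function on $X=x(V)$, and push $p$ and all edge weights forward to $X$. Given probability vectors $\pi_j$ on $B_j\cap X$, let $z^\pi$ minimize
$$\sum_{v\in X}p_v|z(v)-v|^2+t\sum_j\sum_v\pi_j(v)\,|z(v)-z(c_j)|^2\quad\text{subject to }h(z)\le1. \tag{7}$$
By strong convexity the minimizer is unique and continuous in $\pi$. Comparison with the identity map gives the second bound in (6), for every $\pi$.

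We choose $\pi$ by a fixed point argument. Given $z$ and $j$, put $\zeta_v=z(v)-z(c_j)$ and $\Sigma=\sum_v\pi_j(v)\zeta_v\zeta_v^T$. Consider
$$q_j(\pi_j)=\sum_{v,v'}\pi_j(v)\pi_j(v')|\zeta_v\wedge\zeta_{v'}|^2=(\operatorname{tr}\Sigma)^2-\|\Sigma\|_F^2 .$$
Its set of maximizers is defined by $\operatorname{tr}\Sigma\ge(\max q_j+\|\Sigma\|_F^2)^{1/2}$, so it is convex. It is also nonempty and has closed graph as a function of $z$. Kakutani's theorem gives $\pi$ such that every $\pi_j$ maximizes $q_j$ for $z=z^\pi$.

Let $\kappa_j$ be the maximum of $|\zeta_v\wedge\zeta_{v'}|$ over $v,v'\in B_j\cap X$. Equal masses on a maximizing pair show that $q_j(\pi_j)\ge\kappa_j^2/2$. Hence
$$\sum_{v,v'}\pi_j(v)\pi_j(v')|\zeta_v\wedge\zeta_{v'}|\ge\kappa_j/2 .$$

Constant maps satisfy the constraint in (7) strictly, and every subgradient of $h$ is the gradient of some $\mathcal E_w$ with $w\in K$. The optimality condition for (7) therefore reads
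$$\sum_{v'}a_{vv'}\big(z(v')-z(v)\big)=p_v\big(z(v)-v\big).$$
Here $a$ is the sum of a nonnegative multiple of $w$ and the springs in (7), so $a\ge0$ and $a_{c_jv}\ge t\pi_j(v)$. In Lemma 3 we have $F^2\le tA$ by Cauchy–Schwarz. Keeping only the nodes $c_j$ in (5) gives $t^2\sum_j\kappa_j/2\le6tA$.

Take the $j$th line through $z(c_j)$ in the direction of a longest $\zeta_v$, of length $r$. If $r=0$, any direction will do. Then $\omega_j\le r$ and $r\omega_j\le\kappa_j$, so $\omega_j^2\le\kappa_j$. ∎

### C. Proof of Theorem 3

If $h(x)=0$, take $x'=x$. Otherwise scale so that $h(x)=1$. Averaging $p$ with the uniform vector costs a factor $2$ in $C_0$, so assume $p>0$.

*Step 1: the cover.* Since $K_1\subseteq K$, linear programming duality gives $y_u\ge0$ with $\sum_uy_u\le1$ and $|x_u-x_v|^2\le y_u+y_v$ on edges. Put $\rho_u=(y_u+1/n)^{1/2}$. Then
$$\sum_u\rho_u^2\le2,\qquad|x_u-x_v|\le2\max\{\rho_u,\rho_v\}\quad(uv\in E).$$

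Let $\nu=\sum_u\rho_u^2\delta_{x_u}$, and write $\mathbb B(c,r)$ for a closed ball. Let $s(u)$ be the largest $r$ with $\nu(\mathbb B(x_u,r))\ge r^2$. Then $s(u)\ge\rho_u$.

At step $j=1,2,\dots$, choose a remaining node with the largest value of $s$. Call its position $c_j$ and its value $s_j$. Remove all remaining nodes within distance $2s_j$ of $c_j$. Let $j(u)$ be the step at which $u$ is removed. This construction has three properties:

- $s_1\ge s_2\ge\cdots$, and $\rho_u\le s_j$ for all $j\le j(u)$.
- The balls $\mathbb B(c_j,s_j)$ are disjoint and have measure at least $s_j^2$. Hence $\sum_js_j^2\le2$.
- $\nu(\mathbb B(c_j,r))\le r^2$ for $r>s_j$.

Put $B_j=\mathbb B(c_j,9s_j)$. We claim that, for all real numbers $\theta_j$,
$$\int\Big(\sum_j\theta_j\mathbf 1_{B_j}\Big)^2d\nu\le C\sum_j\theta_j^2s_j^2 . \tag{8}$$

Give index $j$ the mass $s_j^2$, and define $(\mathcal Ag)_j=s_j^{-2}\int_{B_j}g\,d\nu$. This operator has norm at most $81$ on $L^\infty$. Among the indices with $|(\mathcal Ag)_j|>\lambda$, select disjoint balls $B_j$ greedily in increasing order of $j$. For every index $k$ in this level set, $\mathbb B(c_k,s_k)$ lies in $\mathbb B(c_j,19s_j)$ for some selected $j\le k$. So the level set has mass at most
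$$361\sum_{j\text{ selected}}s_j^2\le361\,\|g\|_{L^1(\nu)}/\lambda .$$
By Marcinkiewicz interpolation, $\mathcal A$ is bounded on $L^2$ by an absolute constant. The bound for its adjoint is (8).

*Step 2: the new embedding.* Apply Lemma 4 to the balls $B_j$, for which $A\le162$. The value of $t$ is chosen below. Let $\xi_j$ be a unit vector along the $j$th line. Define
$$\eta_j(u)=\min\Big\{1,\Big(5-\frac{|x_u-c_j|}{s_j}\Big)_+\Big\},\qquad\Theta_j=\max_{k\le j}\eta_k,\qquad\varphi_j=\Theta_j-\Theta_{j-1},$$
with $\Theta_0=0$. The $\varphi_j$ are nonnegative and sum to $1$. As a function of $x_u$, $\Theta_j$ is $1/s_j$-Lipschitz. Set
$$x'_u=\sum_j\varphi_j(u)P_jz_u .$$
This depends only on $x_u$. Also $|x'_u-z_u|\le\max_j\omega_j$, so (6) gives
$$\sum_up_u|x'_u-x_u|^2\le C(t+1/t). \tag{9}$$

*Step 3: one edge.* Fix $u$, and let $\mathcal J=\{j\le j(u):|x_u-c_j|\le7s_j\}$. Its largest element is $j(u)$. For any other $j\in\mathcal J$, let $j^+$ be the next element.

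Let $v$ be a neighbor with $\rho_v\le\rho_u$. Then $|x_u-x_v|\le2\rho_u\le2s_j$ for all $j\le j(u)$. It follows that $\eta_{j(u)}=1$ at both nodes, that $\varphi_j$ vanishes at both nodes for $j\notin\mathcal J$, and that $x_u,x_v\in B_j$ for $j\in\mathcal J$.

Write $\nabla g=g(u)-g(v)$ and $D_j=P_jz_u-P_jz_v=\langle\xi_j,\nabla z\rangle\xi_j$. Since $\sum_j\nabla\varphi_j=0$,
$$\nabla x'=\sum_j\varphi_j(v)D_j+e=\sum_j\varphi_j(u)D_j+e-e', \tag{10}$$
where, using summation by parts for $e'=\sum_j\nabla\varphi_j\,D_j$,
$$e=\sum_{j\in\mathcal J}\nabla\varphi_j\,(P_jz_u-z_u),\qquad e'=\sum_{j\in\mathcal J,\ j<j(u)}\nabla\Theta_j\,(D_j-D_{j^+}).$$

We bound the coordinates of these errors by a vector that does not depend on $v$. We have $|\nabla\Theta_j|\le2\rho_u/s_j$ and $|\nabla\varphi_j|\le4\rho_u/s_j$. Since $|D_j-\nabla z|\le2\omega_j$, the vector $D_j-D_{j^+}$ has length at most $2(\omega_j+\omega_{j^+})$. It lies in the span of $\xi_j$ and $\xi_{j^+}$. Let $\Pi_j$ be the orthogonal projection onto this span. Then $|e(i)|+|e'(i)|\le\sigma_u(i)$, where
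$$\sigma_u(i)=4\rho_u\sum_{j\in\mathcal J}\frac{|(P_jz_u-z_u)(i)|}{s_j}+4\rho_u\sum_{j\in\mathcal J,\ j<j(u)}\frac{\omega_j+\omega_{j^+}}{s_j}\sqrt{(\Pi_j)_{ii}} .$$
Because $\operatorname{tr}\Pi_j\le2$ and $s_j\ge s_{j^+}$, we have $|\sigma_u|\le16\rho_u\sum_j(\omega_j/s_j)\mathbf 1_{B_j}(x_u)$. By (8) and (6),
$$\sum_u|\sigma_u|^2\le C\sum_j\omega_j^2\le C/t . \tag{11}$$

*Step 4: summation.* Put $\alpha_i(u)=\sum_j\varphi_j(u)|\xi_j(i)|$. By convexity, $\sum_i\alpha_i(u)^2\le1$. The two expressions in (10) give
$$|x'_u(i)-x'_v(i)|\le\min\{\alpha_i(u),\alpha_i(v)\}\,|z_u-z_v|+\sigma_u(i),$$
where $u$ is an endpoint with the larger value of $\rho$.

Choose $w^i\in K$ attaining $h(x'(i))$, and form $\bar w$ as in Lemma 1. Minkowski's inequality and (11) give
$$\Big(\sum_ih(x'(i))\Big)^{1/2}\le\mathcal E_{\bar w}(z)^{1/2}+\Big(2\sum_u|\sigma_u|^2\Big)^{1/2}\le1+Ct^{-1/2}.$$
Take $t$ to be a sufficiently large constant times $\varepsilon^{-2}$. Together with (9), this proves the theorem. ∎

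### D. Proof of Theorem 1

For scalar $f$, put
$$s(f)=\frac1{1+2\varepsilon}\min_g\Big[h(g)+\frac{\varepsilon^3}{C_0}\sum_up_u(f_u-g_u)^2\Big].$$
Theorem 3 gives $\sum_is(x(i))\le h(x)$ for every $x$. By Lemma 2, there is $w^\circ\in K$ such that every $f$ has a $g$ with
$$h(g)+\frac{\varepsilon^3}{C_0}\sum_up_u(f_u-g_u)^2\le(1+2\varepsilon)\,\mathcal E_{w^\circ}(f). \tag{12}$$

Suppose $R_{w'}(b)$ is finite. Then $\langle b,g\rangle^2\le R_{w'}(b)h(g)$. Apply Cauchy–Schwarz to $\langle b,f\rangle=\langle b,g\rangle+\langle b,f-g\rangle$ and use (12). Maximizing $2\langle b,f\rangle-\mathcal E_{w^\circ}(f)$ gives
$$R_{w^\circ}(b)\le(1+2\varepsilon)\Big(R_{w'}(b)+C_0\varepsilon^{-3}\sum_ub_u^2/p_u\Big).$$

Set $w=w^\circ/(1+\varepsilon)$. This gives (2) with $1+5\varepsilon$ in place of $1+\varepsilon$. It also gives $2-\lambda_n(w)\ge\varepsilon$, so the statement for $T$ follows from (1). For uniform $p$, apply (2) on the span of the eigenvectors $j,\dots,n$ of $L_{w'}$. The min–max principle then gives (3).

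The first inequality in (4) holds because $\lambda_2(w')\operatorname{Var}(f)\le h(f)$ for all $w'\in K$. For the second, combine
$$\operatorname{Var}(f)^{1/2}\le(h(g)/\gamma_1)^{1/2}+|f-g|$$
with (12) for uniform $p$ and Cauchy–Schwarz. Replacing $\varepsilon$ by $\varepsilon/5$ finishes the proof. ∎

### E. Proof of Theorem 2(a)–(c)

Let $d(u)$ be the distance from $u$ to $H$. If one of the levels $1,\dots,\ell$ is empty, the only possible network is $B$, and its optimal weights suffice. So assume that all these levels are nonempty. In particular, $M\ge1/\ell$.

For each network $G$ containing the branch, fix $w^G\in K$ attaining $\gamma(G)$. Let $\gamma_0=\sup_G\gamma(G)\le2$. This number depends only on the branch.

*Step 1: transition zones.* Let $q\ge1$ be an integer with $2(q+3)\le\ell$, to be chosen later. Put
$$\varepsilon=1/q,\qquad\beta=\lfloor\ell/(q+3)\rfloor-1\ge\ell/(12q),\qquad\mu=Q/\beta^2\le144M/\varepsilon^2 .$$
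Take $q+3$ consecutive blocks of $\beta+1$ levels in the collar. Call the nodes of a block a *zone*.

Let $\bar d$ be the mean of $d$ over the collar. The test function $\min\{d,\ell\}$ gives $\gamma_0\sum_{u\in\text{collar}}(d(u)-\bar d)^2\le2Q$. At most three zones contain a level at distance less than $\beta$ from $\bar d$. Keep $q$ of the others. Each kept zone $Z$ satisfies
$$|Z|/\beta^2\le\mu,\qquad\gamma_0|Z|\le2\mu . \tag{13}$$

For $Z=\{t\le d\le t+\beta\}$, put $U=\{d\le t+\beta\}$ and $O=\{d\ge t\}$. The set $U$ is known, and $U\cap O=Z$. From now on $h$ refers to the graph induced on $U$. A superscript on $\mathcal E$ restricts the energy to the edges inside that set.

*Step 2: reduction to one inequality.* Consider a finite family $f=(f_i)$ of scalar functions, each on a network $G_i$ containing the branch. Their restrictions form a map $x:U\to\mathbb R^m$. Define
$$D=\sum_i\mathcal E^O_{w^{G_i}}(f_i),\qquad\|f\|_*^2=\sum_i\gamma(G_i)\operatorname{Var}(f_i).$$
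Suppose that, for some $\Lambda\ge1$, every kept zone and every family satisfy
$$\|f\|_*^2\le\Lambda\,(h(x)+D). \tag{14}$$
Lemma 2 then gives admissible weights $w^Z$ on $U$ such that
$$\mathcal E_{w^Z}(f)+\mathcal E^O_{w^G}(f)\ge\gamma(G)\operatorname{Var}(f)/\Lambda$$
for every $G$ and every scalar $f$ on $G$. Define
$$w=\frac2{2+\gamma_0}\cdot\frac1{q+1}\sum_Z\big(w^Z+w^G|_O\big).$$

Each node lies in at most $q+1$ of the $2q$ sets $U$ and $O$. By Lemma 1, these weights are admissible even without the first factor. That factor ensures $2-\lambda_n(w)\ge2\gamma_0/(2+\gamma_0)$. On edges meeting $H$, only the $w^Z$ contribute, so there $w$ does not depend on $G$. The loss is at most
$$\Lambda(1+\varepsilon)(1+\gamma_0/2),\qquad\text{where }\gamma_0\le\min\{2,2\mu\}. \tag{15}$$

For (c), the same reduction applies to the smaller class of networks. By homogeneity, it remains to bound $\|f\|_*$ when $h(x)+D\le1$.

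*Step 3: replacing the values on $U$.* For $y:U\to\mathbb R^m$, let $f[y]$ be the family with $x$ replaced by $y$. Let $\|\cdot\|_Z$ denote the root mean square over $Z$. We claim
$$\|f[y]\|_*\le\Big(\sum_i\mathcal E^U_{w^{G_i}}(y(i))+D\Big)^{1/2}+C\sqrt\mu\,\|y-x\|_Z . \tag{16}$$

Let $\chi$ equal $1$ for $d\le t$, equal $0$ for $d\ge t+\beta$, and be linear in $d$ between. Put $g_i=\chi y(i)+(1-\chi)f_i$. On an edge inside $Z$,
$$\nabla g_i=\chi(u)\nabla y(i)+(1-\chi(u))\nabla f_i+\nabla\chi\cdot(y_v(i)-x_v(i)).$$
The square of the sum of the first two terms is at most $(\nabla y(i))^2+(\nabla f_i)^2$, and $|\nabla\chi|\le1/\beta$. On the other edges inside $U$ we have $g_i=y(i)$, and on all remaining edges $g_i=f_i$.

Now use $\gamma(G_i)\operatorname{Var}(g_i)\le\mathcal E_{w^{G_i}}(g_i)$, Minkowski's inequality and (13). This bounds $\|g\|_*$ as in (16). Finally, $\|f[y]-g\|_*^2\le\gamma_0|Z|\,\|y-x\|_Z^2$, which proves the claim.

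We need two consequences. First take $f=0$ and all $G_i$ equal, and then take the supremum over networks. For every vector-valued $y$ on $U$, with the variance taken over $U$,
$$(\gamma_0\operatorname{Var}(y))^{1/2}\le h(y)^{1/2}+C\sqrt\mu\max_u|y_u| . \tag{17}$$

Second, suppose that $y$ vanishes outside $S\subseteq U$, and let $\bar\gamma=\max_i\gamma(G_i)$. Then
$$\|f[y]\|_*\le\big((1+\varepsilon)h(y)+D\big)^{1/2}+C\sqrt\mu\,\|y-x\|_Z+\frac C\varepsilon\big((\mu+\bar\gamma|S|)\,h(y)\big)^{1/2}. \tag{18}$$
To see this, apply Theorem 3 to $y$. Take for $p$ the average of the uniform distributions on those of $S$, $Z$ and $U\setminus S$ that are nonempty. If $U\setminus S$ is nonempty, $y'$ is constant there, with a value of length at most $Ch(y)^{1/2}/\varepsilon$. Subtract this value from $y'$. Then $y'-y$ is supported in $S$, and its root mean square on $S$ and on $Z$ is at most $Ch(y)^{1/2}/\varepsilon$. Apply (16) to $y'$ and add $\|f[y]-f[y']\|_*$.

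*Step 4: proof of (c) for small $M$.* In the networks of (c), the function $\chi$ vanishes on at least half of the nodes and equals $1$ on $U\setminus Z$. Its variance is at least $|U\setminus Z|/2$, and its energy is at most $2\mu$. With (13), this gives $\bar\gamma|U|\le6\mu$.

Apply (18) with $y=x$ and $S=U$ to get $\|f\|_*\le1+\varepsilon+C\sqrt\mu/\varepsilon$. Choose $q=\lceil M^{-1/6}\rceil$. This is allowed for small $M$ because $\ell\ge1/M$. Then $\mu\le C\varepsilon^4$, and (15) is at most $1+CM^{1/6}$.

*Step 5: separating large and small values.* In a general network the branch may hold almost all the nodes, so we cannot afford to displace all of $U$. We straighten only the large values of $x$ and treat the small values by (17).

Let $r_0\ge1$ and $r_1=r_0e^{\pi/(2\varepsilon)}$. Let $\psi(r)$ be $\varepsilon\log(r/r_0)$ truncated to $[0,\pi/2]$. Put $\vartheta(r)=\int_0^rs\cos\psi(s)\,ds$, so that
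$$\tfrac12\min\{r,r_0\}^2\le\vartheta(r)\le\tfrac12\min\{r,r_1\}^2 .$$
Subtract constants from the $f_i$ so that $c=0$ minimizes $\sum_{u\in U}\vartheta(|x_u-c|)$. Write $\psi_u=\psi(|x_u|)$, and set
$$x^-_u=x_u\cos\psi_u,\qquad x^+_u=x_u\sin\psi_u,\qquad S=\{u\in U:|x_u|>r_0\}.$$
Stationarity at $c=0$ gives $\sum_ux^-_u=0$. Also $x^+$ vanishes outside $S$, and $|x_u-x^+_u|\le|x^-_u|\le r_1$.

The Gaussian kernel is positive semidefinite [18]. So there are vectors $y_u$ of length $r_1$ with
$$|y_u-y_v|^2=2r_1^2\big(1-e^{-|x_u-x_v|^2/(2r_1^2)}\big).$$
This lies between $\vartheta(|x_u-x_v|)$ and $|x_u-x_v|^2$. Hence $h(y)\le1$. By the choice of center,
$$\operatorname{Var}(y)=\frac1{2|U|}\sum_{u,v}|y_u-y_v|^2\ge\frac12\sum_u\vartheta(|x_u|)\ge\frac{r_0^2|S|}4 .$$
Thus (17) gives
$$\gamma_0|S|\le C(1+\mu r_1^2)/r_0^2 . \tag{19}$$

A single edge of weight $1$ is admissible, so $|x_u-x_v|\le1\le r_0$ on edges of $U$. If $|x_v|\le|x_u|$ on such an edge, then
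$$|x_u|\,|\psi_u-\psi_v|\le\frac{\varepsilon|x_u|\,|x_u-x_v|}{\max\{|x_v|,r_0\}}\le2\varepsilon|x_u-x_v| .$$
Therefore $|\nabla x^+|\le(\min\{\sin\psi_u,\sin\psi_v\}+2\varepsilon)|\nabla x|$. The same holds for $x^-$ with cosines. Lemma 1 and Minkowski's inequality give
$$h(x^+)+h(x^-)\le(1+3\varepsilon)^2h(x).$$

Put $g=f[x^+]$ and $Y^2=\gamma_0\sum_u|x^-_u|^2=\gamma_0\operatorname{Var}(x^-)$. Apply (18) to $x^+$ and (17) to $x^-$. Using (19) and $r_1\ge1/\varepsilon$, we get
$$\big(\|g\|_*^2+Y^2\big)^{1/2}\le1+C\varepsilon+C\sqrt\mu\,r_1+\frac{C(1+\mu r_1^2)^{1/2}}{\varepsilon r_0}. \tag{20}$$

*Step 6: proof of (a).* Take $q=1$ and $r_0=1$. Since $\|f\|_*\le\|g\|_*+Y$, inequality (20) proves (14) with $\Lambda=C(1+M)$. This proves (a). It also proves (b) and (c) whenever $M$ exceeds a fixed positive constant.

*Step 7: proof of (b) for small $M$.* Take $q=\lfloor\frac1{10}\log(1/M)\rfloor\ge2$ and $r_0=\varepsilon^{-3}$. Then
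$$\sqrt\mu\,r_1\le12\,\varepsilon^{-4}e^{-(5-\pi/2)/\varepsilon}\le12\varepsilon .$$
So (20) is at most $1+C\varepsilon$. We also have $\mu\le C\varepsilon^4$ and, by (19), $\gamma_0|S|\le C\varepsilon^6$.

If $|S|>\varepsilon^2|U|$, then $\gamma_0|U|\le C\varepsilon^4$. In this case (18), applied to $y=x$ with support set $U$, gives $\|f\|_*\le1+C\varepsilon$.

Suppose instead that $|S|\le\varepsilon^2|U|$. Let $\bar g_i$ be the mean of $g_i$ on $G_i$. Since $g_i$ vanishes on $U\setminus S$, we have $|S|\,\bar g_i^2\le\frac43\varepsilon^2\operatorname{Var}(g_i)$. Using $x_u(i)^2=x^+_u(i)^2+x^-_u(i)^2$ and $\sum_ux^-_u=0$, we find
$$\sum_{u\in G_i}(f_i(u)-\bar g_i)^2=\operatorname{Var}(g_i)+|x^-(i)|^2-2\bar g_i\sum_{u\in S}\big(x_u-x^+_u-x^-_u\big)(i).$$
Each summand in the last sum has absolute value at most $|x^-_u(i)|$. By Cauchy–Schwarz,
$$\operatorname{Var}(f_i)\le(1+2\varepsilon)\big(\operatorname{Var}(g_i)+|x^-(i)|^2\big).$$
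Multiply by $\gamma(G_i)\le\gamma_0$, sum over $i$, and use (20). Again $\|f\|_*\le1+C\varepsilon$. Now (15) proves (b). ∎

## VII. CONVERGENCE RATES OF SPIDER BRANCHES

We prove Theorem 2(d) by comparing fixed branch weights with weights chosen for the network.

Fix the $k$ weights at the center. They sum to at most $2$ if any admissible extension exists. So the two smallest sum to at most $4/k$, and their reciprocals sum to at least $k$. Make the end of each of these two legs a node of a new clique with $N$ nodes. We let $N\to\infty$.

Consider any admissible extension. Test $L_w\preceq2I$ on the vector that alternates between $1$ and $-1$ along one leg and vanishes elsewhere. This shows that the other $\ell-1$ weights on that leg sum to at most $\ell/2$. Their reciprocals therefore sum to at least $2(\ell-1)^2/\ell\ge2\ell-4$.

The path between the cliques thus has resistance at least $4\ell+k-8$. If one of its weights is zero, the gap is zero. Otherwise take the electrical potential with unit drop along this path, extended as a constant to each clique and to the other legs. Its variance is at least $N/2$, so
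$$\operatorname{gap}(w)\le\frac2{N(4\ell+k-8)} .$$

For comparison, put weight $1/2$ on this path and weight $1/(2N)$ on the clique edges. Then two nodes of one clique have effective resistance $4$, and nodes of different cliques have effective resistance at most $4\ell+8$. For a small fixed $\delta>0$, multiply these weights by $1-2\delta$ and give all other edges weight $\delta/k$. The result is $w'\in K_1$ with $\lambda_n(w')\le2-2\delta$.

The remaining $O(N)$ pairs of nodes have bounded resistance. Hence
$$\frac1{\lambda_2(w')}\le\sum_{j\ge2}\frac1{\lambda_j(w')}=\frac1n\sum_{u<v}R_{w'}(e_u-e_v)\le(1+o(1))\frac{N(4\ell+12)}{2(1-2\delta)} .$$
Let $N\to\infty$ and then $\delta\to0$. The supremum of the loss over these networks is at least
$$\frac{4\ell+k-8}{4\ell+12}=1+\frac{k-20}{4\ell+12}\ge1+\frac k{11\ell}>1+\frac M{12}. \qquad∎$$

## VIII. CONCLUSION

For nonnegative edge weights, approximate independence from the rest of the network comes from a thin attachment and needs no symmetry. Every body with $o(\ell^2)$ nodes in its collar of depth $\ell$ has asymptotically optimal weights that are determined by the body and the collar. Spiders show that this threshold is sharp, and that the order $1+M$ of the loss cannot be improved. For the same geometric reason, one weighting of a network is asymptotically optimal for all its slow modes.

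We have not shown that the factor $\varepsilon^{-3}$ in Theorem 1 or the rates in Theorem 2(b) and (c) are best possible. In particular, we do not know whether (2) holds with multiplicative factor exactly $1$ and an absolute additive constant. An efficient construction of the weights and an extension to negative edge weights also remain open.
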